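# On the rate of a hard thresholding wavelet estimator for non-identically distributed observations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau and Hosseinioun (2012) obtained an adaptive rate of convergence for a hard thresholding wavelet estimator in a biased density model. We give a short and self-contained proof of their theorem, for the same estimator. A single exponential moment, computed in one line, replaces the usual separate bounds on the truncation bias, the large deviations and the fourth moment. The proof is non-asymptotic, and it allows smaller thresholds and more Besov balls.

**Keywords:** Biased observations · Exponential moment · Hard thresholding · Rates of convergence.

**Mathematics Subject Classification:** Primary 62G07 · Secondary 62G20.

## 1. Introduction

We observe random variables $X_1,\ldots,X_n$, where $X_i$ has density

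$$g_i(x)=w_i(x)f(x),\qquad x\in\mathbb R.$$

The weights $w_i$ are positive and known. The function $f\ge 0$ is to be estimated and vanishes outside an interval $[-L,L]$. We are given positive numbers $C_*$ and $v_1,\ldots,v_n$, the latter possibly depending on $n$, such that

$$f\le C_*,\qquad w_i\ge v_i\ \text{ on }\{f>0\}. \tag{1}$$

The role of the sample size is played by $z_n=\sum_{i=1}^n v_i$.

The main result of Chesneau and Hosseinioun (2012), their Theorem 4.1, concerns independent observations. It states that a hard thresholding estimator built from truncated empirical coefficients has a mean integrated squared error (MISE) of order at most $(\log(z_n)/z_n)^{2s/(2s+1)}$ over Besov balls of smoothness $s$. Their proof checks the assumptions of Chesneau (2011, Theorem 2), which carries the difficulty.

The standard proof of such a bound splits the risk into four sums, according to the sizes of the true and estimated coefficients. It then combines a Bernstein inequality with a fourth moment bound; see e.g., Donoho et al. (1996) and Chesneau et al. (2015, Section 7). The shortest route known to us avoids the four sums by a deterministic thresholding inequality, as in Delyon and Juditsky (1996). For truncated coefficients, that route still needs a bound on the truncation bias, the Bernstein inequality, and either a higher moment or an integration of the tail. It also needs a separate rate computation for the resolution levels that are not estimated.

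In this article, we remove these four steps. Our starting point is that hard truncation satisfies

$$\exp\left(u\mathbb 1_{\{|u|\le1\}}\right)\le 1+u+u^2,\qquad u\in\mathbb R. \tag{2}$$

The truncated variable is on the left and the untruncated one is on the right. Taking expectations therefore gives an exponential moment centered at the true coefficient, so no bias term appears. We bound the thresholding loss pointwise by means of that same exponential, so no tail probability or higher moment appears either. Finally, the boundedness of $f$ lets us treat all resolution levels in one sum.

Several ingredients are borrowed. The use of inequalities like Equation (2) is due to Catoni (2012, Proposition 2.1). Minsker (2018, Remark 1 and Lemma 3.1) covers the polynomial $1+u+u^2$ and non-identically distributed variables. Both consider non-decreasing functions of $u$ in place of hard truncation. Comparing the risk of a coefficient with the minimum of its square and the squared threshold is the oracle approach of Donoho and Johnstone (1994), and the summation of these minima over a Besov ball is classical. Our contribution is the direct passage from Equation (2) to the risk, and the resulting proof.

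Section 2 fixes the notation for wavelets and Besov balls. Section 3 recalls the linear estimator, for completeness. The main theorem is stated in Section 4, and all proofs are given in Section 5.

## 2. Wavelets and Besov Balls

We work with Daubechies wavelets with $N$ vanishing moments, adapted to the interval $[-L,L]$; see Cohen et al. (1993). There is an integer $\tau\ge0$ such that, for every $\ell\ge\tau$, the family

$$\{\phi_{\ell,k};\ k\in\Lambda_\ell\}\cup\{\psi_{j,k};\ j\ge\ell,\ k\in\Lambda_j\}$$

is an orthonormal basis of $\mathbb L^2([-L,L])$. Moreover, for some constant $A>0$,

$$\operatorname{Card}(\Lambda_j)\le A2^j,\qquad \int|\psi_{j,k}|\le A2^{-j/2}. \tag{3}$$

All integrals are over $[-L,L]$. We write $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$.

Let $s\in(0,N)$, $p\ge1$ and $r\ge1$. As in Chesneau and Hosseinioun (2012, Equation (5)), we use the wavelet description of the Besov ball; see Meyer (1992). Thus $f\in B^s_{p,r}(M)$ means that

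$$2^{\tau(1/2-1/p)}\Big(\sum_{k\in\Lambda_\tau}|\alpha_{\tau,k}|^p\Big)^{1/p}+\Bigg\{\sum_{j\ge\tau}\Big[2^{j(s+1/2-1/p)}\Big(\sum_{k\in\Lambda_j}|\beta_{j,k}|^p\Big)^{1/p}\Big]^r\Bigg\}^{1/r}\le M^*,$$

for a constant $M^*$ depending on $M$, with the usual changes when $p$ or $r$ is infinite.

We need only one consequence. Set $q=\min(p,2)$ and $\varepsilon=q(s+1/2)-1$. By the Hölder inequality,

$$\sum_{k\in\Lambda_j}|\beta_{j,k}|^q\le (A2^j)^{1-q/p}\left(M^*2^{-j(s+1/2-1/p)}\right)^q=C2^{-j\varepsilon}. \tag{4}$$

Note that $\varepsilon>0$ exactly when $s>\max(0,1/p-1/2)$, and that $\varepsilon=2s$ when $p\ge2$.

## 3. Linear Wavelet Estimation

For an integer $j_0\ge\tau$, the linear estimator of Chesneau and Hosseinioun (2012) is

$$\widehat f_{\rm lin}=\sum_{k\in\Lambda_{j_0}}\widehat\alpha_{j_0,k}\phi_{j_0,k},\qquad \widehat\alpha_{j,k}=\frac1{z_n}\sum_{i=1}^n v_i\frac{\phi_{j,k}(X_i)}{w_i(X_i)}. \tag{5}$$

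The observations may be dependent here. For $m\ge1$, let $\rho_m\ge0$ bound the absolute correlation between any two square integrable functions of $X_i$ and of $X_{i+m}$, for all $i$. The $\rho$-mixing coefficients have this property by definition.

**THEOREM 3.1** Let $f\in B^s_{p,r}(M)$ with $s\in(0,N)$, $p\ge2$ and $r\ge1$. Then, for a constant $C$ not depending on $n$ or $j_0$,

$$\mathrm E\left[\int(\widehat f_{\rm lin}-f)^2\right]\le C\left[\frac{2^{j_0}}{z_n}\Big(1+2\sum_{m=1}^n\rho_m\Big)+2^{-2j_0s}\right].$$

If $1+\sum_{m\le n}\rho_m=O(a_n)$ and $2^{j_0}$ is of order $(z_n/a_n)^{1/(2s+1)}$, the bound is $O((z_n/a_n)^{-2s/(2s+1)})$. The choices $a_n=1$ and $a_n=n^\theta[\log(n)]^\gamma$ give Theorems 3.2 and 3.4 of Chesneau and Hosseinioun (2012). Our proof of Theorem 3.1 only condenses theirs, and the main theorem does not rely on it.

## 4. On the Adaptive Estimation of $f$

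From now on, the observations are independent. Set

$$\lambda_n=\sqrt{\frac{C_*\log(z_n)}{z_n}},\qquad \widehat\beta_{j,k}=\frac1{z_n}\sum_{i=1}^n v_i\frac{\psi_{j,k}(X_i)}{w_i(X_i)}\,\mathbb 1_{\left\{\left|v_i\frac{\psi_{j,k}(X_i)}{w_i(X_i)}\right|\le \frac{C_*}{\lambda_n}\right\}}.$$

The truncation level is $C_*/\lambda_n=\sqrt{C_*z_n/\log(z_n)}$. With $j_1$ the integer such that $z_n/2<2^{j_1}\le z_n$, define

$$\widehat f_{\rm hard}=\sum_{k\in\Lambda_\tau}\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\widetilde\beta_{j,k}\psi_{j,k},\qquad \widetilde\beta_{j,k}=\widehat\beta_{j,k}\mathbb 1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_n\}},$$

where $\widehat\alpha_{\tau,k}$ is given by Equation (5). This is exactly the estimator in Chesneau and Hosseinioun (2012, Equations (10) and (11)). The idea of truncating the summands goes back to Delyon and Juditsky (1996).

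**THEOREM 4.1** Let $X_1,\ldots,X_n$ be independent, $z_n\ge2$ and $\kappa\ge3$. Let $f\in B^s_{p,r}(M)$ with $p\ge1$, $r\ge1$ and $\max(0,1/p-1/2)<s<N$. Then

$$\mathrm E\left[\int(\widehat f_{\rm hard}-f)^2\right]\le C\left(\frac{\log(z_n)}{z_n}\right)^{2s/(2s+1)},$$

where $C$ depends only on $C_*$, $M^*$, $s$, $p$, $\kappa$ and the basis.

This contains Theorem 4.1 of Chesneau and Hosseinioun (2012). That theorem assumes that $z_n\to\infty$ with $n$ large, that $\kappa\ge 8/3+2+2\sqrt{16/9+4}\approx9.47$, and that $s>1/p$ when $p<2$. For bounded densities, identically distributed data and a different estimator, the wider range of $s$ already appears in Reynaud-Bouret et al. (2011, Theorem 3).

Theorem 4.1 is obtained by summing the following bound, which requires no smoothness of $f$.

**PROPOSITION 4.2** Let $X_1,\ldots,X_n$ be independent, $z_n\ge2$ and $\kappa\ge3$. Then, for all $j\ge\tau$ and $k\in\Lambda_j$,

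$$\mathrm E\left[(\widetilde\beta_{j,k}-\beta_{j,k})^2\right]\le(\kappa+2)^2\left[\min(\beta_{j,k}^2,\lambda_n^2)+\frac{2\lambda_n^2}{z_n}\right].$$

## 5. Proofs

We write $z=z_n$ and $\lambda=\lambda_n$. The letter $C$ stands for constants depending only on the quantities listed in Theorem 4.1.

The model enters through two moments. If $\int h^2=1$ and $Y_i=v_ih(X_i)/w_i(X_i)$, then Equation (1) gives

$$\mathrm E[Y_i]=v_i\int hf,\qquad \mathrm E[Y_i^2]=v_i^2\int h^2\frac{f}{w_i}\le C_*v_i. \tag{6}$$

**PROOF [Theorem 3.1]** Take $h=\phi_{j_0,k}$ in Equation (6) and put $\rho_0=1$. Then $\widehat\alpha_{j_0,k}$ is unbiased, and its variance is at most

$$\frac{C_*}{z^2}\sum_{i,\ell=1}^n\rho_{|i-\ell|}\sqrt{v_iv_\ell}\le\frac{C_*}{z^2}\sum_{i,\ell=1}^n\rho_{|i-\ell|}\frac{v_i+v_\ell}{2}\le\frac{C_*}{z}\Big(1+2\sum_{m=1}^n\rho_m\Big).$$

By the Parseval identity, the MISE is the sum of at most $A2^{j_0}$ such variances and of $\sum_{j\ge j_0}\sum_k\beta_{j,k}^2$. The last sum is at most $C2^{-2j_0s}$ by Equation (4). ■

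**PROOF [Proposition 4.2]** Put $y=\widehat\beta_{j,k}/\lambda$, $b=\beta_{j,k}/\lambda$ and $d=|y-b|$.

*An exponential moment.* We first check Equation (2). For $|u|\le1$, the exponential series gives $e^u\le1+u+(e-2)u^2$. For $|u|>1$, the inequality reads $u+u^2\ge0$, which is true.

Take $h=\psi_{j,k}$ in Equation (6) and set $U_i=\lambda Y_i/C_*$. Since $\lambda^2z/C_*=\log z$,

$$\sum_{i=1}^nU_i\mathbb 1_{\{|U_i|\le1\}}=y\log z,\qquad\sum_{i=1}^n\mathrm E[U_i]=b\log z,\qquad\sum_{i=1}^n\mathrm E[U_i^2]\le\log z.$$

By independence, Equation (2) with $u=\pm U_i$, and $1+x\le e^x$,

$$\mathrm E[z^{\pm y}]\le\prod_{i=1}^n\left(1\pm\mathrm E[U_i]+\mathrm E[U_i^2]\right)\le z^{\pm b+1}.$$

Hence

$$\mathrm E[z^d]\le\mathrm E[z^{y-b}]+\mathrm E[z^{b-y}]\le2z. \tag{7}$$

*A pointwise bound.* Let $R=|y\mathbb 1_{\{|y|\ge\kappa\}}-b|=|\widetilde\beta_{j,k}-\beta_{j,k}|/\lambda$. Thresholding moves $y$ by at most $\kappa$, so $R\le\kappa+d$.

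- Suppose that $d\le2$. Then $R\le\kappa+2$. If moreover $|b|<1$, then $|y|<3\le\kappa$ and $R=|b|$.
- Suppose that $d>2$. Then $R/(\kappa+2)\le1+(d-2)/5\le e^{(d-2)/5}\le z^{(d-2)/2}$, because $e^{2/5}<2\le z$.

In both cases,

$$R^2\le(\kappa+2)^2\left[\min(b^2,1)+z^{d-2}\right].$$

Take expectations, use Equation (7) and multiply by $\lambda^2$. ■

**PROOF [Theorem 4.1]** By the Parseval identity, the MISE is the sum of the mean squared errors of the coefficients.

- By Equation (6) and independence, each of the at most $A2^\tau$ estimators $\widehat\alpha_{\tau,k}$ is unbiased, with variance at most $C_*/z\le2\lambda^2$.
- Proposition 4.2 applies to the pairs $(j,k)$ with $j\le j_1$. There are at most $2Az$ of them.
- For $j>j_1$, the squared error is $\beta_{j,k}^2$. Here $2^j>z$, so Equations (1) and (3) give $\beta_{j,k}^2\le A^2C_*^2/z\le C\lambda^2$. Thus $\beta_{j,k}^2\le C\min(\beta_{j,k}^2,\lambda^2)$.

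Adding these contributions, we get

$$\mathrm E\left[\int(\widehat f_{\rm hard}-f)^2\right]\le C\lambda^2+C\sum_{j\ge\tau}\sum_{k\in\Lambda_j}\min(\beta_{j,k}^2,\lambda^2). \tag{8}$$

Let $D=\lambda^{-2/(2s+1)}$, so that $\lambda^{-q}=D^{1+\varepsilon}$. Bound the minimum by $\lambda^2$ when $2^j\le D$, and by $\lambda^{2-q}|\beta_{j,k}|^q$ when $2^j>D$. By Equations (3) and (4), and since $\varepsilon>0$, the double sum in Equation (8) is at most

$$C\lambda^2\Big(\sum_{2^j\le D}2^j+D^{1+\varepsilon}\sum_{2^j>D}2^{-j\varepsilon}\Big)\le C\lambda^2D=C\left(\frac{\log z}{z}\right)^{2s/(2s+1)}.$$

The term $C\lambda^2$ obeys the same bound, because $(\log z)/z<1$. ■
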